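\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbN}{\mathbb{N}_0}
\DeclareMathOperator{\src}{src}
\DeclareMathOperator{\snk}{snk}
\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\codim}{codim}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\title{Forward-backward Algorithms without Commutativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we extend forward-backward algorithms to noncommutative arithmetic. By the backward-invariants theorem of Azuma, Shimbo, and Matsumoto, two passes over a commutative computation graph with $n$ sources reduce each directional derivative to $n$ multiplications. We prove that a cost per direction independent of the graph is attainable in every ring: $4n+4\lceil\sqrt n\rceil$ multiplications suffice, apart from an overhead that does not depend on the number of directions. In algebras over the rationals the amortized cost is $2n+O(\sqrt n)$, and the constant $2$ is optimal. The overhead in these bounds is doubly exponential in the size $s$ of the graph. For trellises, formulas, and graphs of logarithmic depth, we also give an algorithm with polynomial overhead that spends $O(s^{\varepsilon})$ operations of all kinds per entry of a direction, for any fixed $\varepsilon>0$. Finally, we show that subtraction is indispensable: without it, one forward pass per direction can be optimal.
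\end{abstract}

\noindent\textbf{Keywords:} forward-backward algorithm, inside-outside algorithm, back propagation, noncommutative ring, amortized complexity

\section{Introduction}

In this paper, we ask whether forward-backward algorithms need multiplication to be commutative. These algorithms include the inside-outside algorithm and the reverse mode of automatic differentiation. Their advantage is that they evaluate many directional derivatives of a computation without traversing it once per direction. We show that this advantage survives in all rings.

The commutative case is well understood. \citet{baur} proved that a gradient costs a constant multiple of the function itself. \citet[Theorem 3]{azuma} gave an algebraic form of this principle: a certain sum of products of forward and backward variables takes the same value on every antichain cutset of a computation graph. Consequently, $m$ directions on a graph with size $s$ and $n$ sources cost $O(s+mn)$ operations rather than $O(ms)$. Their theorem assumes cancellativity and commutativity. The first assumption is known to be dispensable \citep{goodman99,maene}.

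The second assumption is a different matter. When weights are operators or sets of strings, a backward variable is no longer a single weight but a map $h\mapsto\sum_{i=1}^r a_ihb_i$. \citet{goodman98} represents such a map by its pairs $(a_i,b_i)$, and \citet{balkir} treat tensor-valued weights. \citet{gildea} regards outside values as functions and explains why they are tractable in many settings, although a general outside algorithm for semirings is lacking. Applying the map term by term takes $2r$ multiplications, and $r$ may be exponential in $s$. To our knowledge, no bound per direction that is independent of the graph was known for general rings.

Our approach is to process directions in batches and to mix the members of a batch with one another. On a batch, the map above is the sum of two terms. One multiplies from the right and then from the left, the other does so in the opposite order, and the unwanted products cancel. Each of the four steps needs only a constant number of multiplications per member, however large $r$ is.

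Several ingredients come from other areas. Our matrices are the classical creation and annihilation operators \citep{jordan}. Identities of the kind we use are closely related to Hurwitz's sum-of-squares problem. \citet{hrubes} composed two sums of $r$ squares with $O(r^{1.62})$ squares, and deduced noncommutative circuits of size $O(r^{1.96})$ for $\sum_{i,j\le r}x_iy_jx_iy_j$. This is the closest earlier algorithmic result that we know. The exponent $1.62$ was lowered to $\sqrt2+o(1)$ in \citet[Section 5]{ringcsp}, by splitting a tensor into terms and factoring each across the cheaper of two cuts. \citet{alman} use a related dichotomy for tensor powers. Lemma~\ref{lem:narrow} follows this strategy, and we claim no new bound for Hurwitz's problem. Amortization over enormous batches also occurs in branching programs \citep{potechin} and secret sharing \citep{applebaum}. Our lower bounds use ranks of coefficient matrices, following \citet{nisan}. Much stronger lower bounds are now known for other noncommutative polynomials \citep{raz,expnc}.

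We make four contributions. First, we remove commutativity from the backward-invariants theorem while keeping $O(n)$ multiplications per direction, for every graph and every ring (Theorem~\ref{thm:main}). The invariant itself generalizes easily; the cost bound is the new part. Second, for trellises and several other classes, we reduce the total number of operations per entry from $O(s)$ to $O(s^\varepsilon)$ with polynomial overhead (Theorem~\ref{thm:total}). Third, we determine the worst-case amortized number of multiplications over $\bbQ$ to be $2n+O(\sqrt n)$, against $n$ in the commutative case (Theorem~\ref{thm:two}). Fourth, we prove that both subtraction and a superlinear overhead are necessary (Theorem~\ref{thm:limits}).

The rest of the paper is arranged as follows. Section~\ref{sec:forward} sets up forward algorithms and the cost model. Section~\ref{sec:exchange} introduces the identities used on batches, and Section~\ref{sec:invariants} states the main theorem. Section~\ref{sec:total} counts all operations, and Section~\ref{sec:limits} gives the lower bounds. Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the appendices.

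\section{Forward Algorithms}
\label{sec:forward}

\subsection{Noncommutative Semiring and Computation Graph}

All semirings and rings are associative and have an identity element. Multiplication need not be commutative. For a finite directed acyclic graph $G=(V,E)$, in which parallel arcs are allowed, $\src(G)$ and $\snk(G)$ denote the sources and the sinks. The in-arcs and out-arcs of a node $v$ are $E^-(v)$ and $E^+(v)$. A \emph{complete path} leads from a source to a sink.

\begin{definition}[Computation Graph and Forward Variable]
A \emph{computation graph} is such a graph $G$ in which every non-source node is a sum node or a product node, and the in-arcs of each product node are linearly ordered. Its \emph{size} is $s=|V|+|E|$. Given a semiring $R$ and $\xi\colon\src(G)\to R$, the \emph{forward variable} $\alpha\colon V\cup E\to R$ agrees with $\xi$ on sources and satisfies $\alpha(e)=\alpha(\tail(e))$ on arcs. At any other node it is the sum, or the ordered product, of its values on the in-arcs.
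\end{definition}

\begin{definition}[Directional Derivative]
Make $R^2$ a semiring by componentwise addition and $(a,h)(a',h')=(aa',ah'+ha')$. A \emph{direction} is a map $h\colon\src(G)\to R$. The source values $(\xi(v),h(v))$ give a forward variable of the form $(\alpha,\dot\alpha_h)$. The \emph{directional derivative} is
\[
D(h)=\sum_{v\in\snk(G)}\dot\alpha_h(v).
\]
\end{definition}

When $R$ is a commutative semialgebra $A$ as in \citet{azuma}, the semiring $R^2$ is their $A\otimes_S\mathrm{BC}^1_S$, and $\alpha$ and $\dot\alpha_h$ are their zeroth and first components.

For an arc $e$ entering a product node, let $\lambda_e$ and $\rho_e$ be the ordered products of $\alpha$ over the in-arcs before and after $e$. For an arc entering a sum node, let $\lambda_e=\rho_e=1$. With $\Phi_e(u)=\lambda_eu\rho_e$, the product rule reads
\begin{equation}
\dot\alpha_h(v)=\sum_{e\in E^-(v)}\Phi_e(\dot\alpha_h(e))\qquad(v\notin\src(G)).
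\label{eq:tangent}
\end{equation}
The forward algorithm evaluates \eqref{eq:tangent} with $O(s)$ operations per direction.

\begin{example}[Trellis]
\label{ex:trellis}
In the computation graph of a trellis, each product node has two in-arcs, and the second leaves a source that carries a weight. A source may be used many times, as happens when parameters are tied.
\end{example}

\begin{example}[Nested Products]
\label{ex:nested}
Let $z_0$ be a source, and put $z_{l+1}=z_l+a_lz_la_l$ for $0\le l<d$, with sink $z_d$. The graph has size $O(d)$. A direction supported on $z_0$ has a derivative with $2^d$ terms, and \eqref{eq:tangent} evaluates it with $2d$ multiplications.
\end{example}

\subsection{Cost of Many Directions}

We consider the situation in Condition 1 of \citet{azuma}: the values $D(h_1),\dots,D(h_m)$ are wanted for a common $\xi$. Each $h_j$ is zero outside a prescribed nonempty set $T_j$ of sources. A source is \emph{active} if it lies in some $T_j$. We write $n$ for the number of active sources, and $N=\sum_j|T_j|\le mn$ for the number of entries.

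\begin{definition}[Program]
Let $K$ be $\bbN$, $\bbZ$, or $\bbQ$. A \emph{$K$-program} is a straight-line program that starts from $1$ and from noncommuting indeterminates standing for the $\xi(v)$ and the $h_j(v)$, $v\in T_j$. Each step forms a $K$-linear combination of earlier values, or a product of two earlier values. Only steps of the second kind are called \emph{multiplications}. The outputs must equal $D(h_1),\dots,D(h_m)$ as noncommutative polynomials. When we count \emph{operations}, every step must be one addition, subtraction, or multiplication, and each is counted.
\end{definition}

Thus $\bbN$-programs are valid in every semiring, $\bbZ$-programs in every ring, and $\bbQ$-programs in every algebra over $\bbQ$. Counting only multiplications is the nonscalar measure used by \citet{baur}.

\section{Forward-backward Algorithms}

\subsection{Exchange Systems}
\label{sec:exchange}

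The aim of this subsection is to apply one map $u\mapsto\sum_ia_iub_i$ to many elements at once. We begin with a small instance. Put $f=u_1b_1+u_2b_2$ and $g=a_1u_2-a_2u_1$. Then
\[
a_1u_1b_1+a_2u_1b_2=a_1f-gb_2,\qquad a_1u_2b_1+a_2u_2b_2=a_2f+gb_1 .
\]
Term-by-term evaluation would use four intermediate values, whereas this uses two. The following definition isolates the mechanism.

\begin{definition}[Exchange System]
An \emph{exchange system} over $K\in\{\bbZ,\bbQ\}$ of \emph{order} $r$, \emph{size} $B$, and \emph{widths} $(w,w')$ consists of matrices $X_i\in K^{B\times w}$, $Y_i\in K^{w\times B}$, $Y'_i\in K^{B\times w'}$, and $X'_i\in K^{w'\times B}$, for $1\le i\le r$, such that
\begin{equation}
X_iY_j+Y'_jX'_i=\delta_{ij}I_B\qquad\text{for all }i,j.
\label{eq:exchange}
\end{equation}
A width may be zero. A family of matrices $(M_i)$ has \emph{rank at most $t$} if $M_i=P\Delta_iQ$ for fixed matrices $P,Q$ and diagonal $t\times t$ matrices $\Delta_i$, all over $K$. The system has rank at most $t$ if each of its four families does.
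\end{definition}

Let $R$ be a $K$-algebra and $a,b\in R^r$. Matrices over $K$ act on columns with entries in $R$, and elements of $R$ multiply such columns entrywise. Define the \emph{one-sided maps}
\[
X[a]u=\sum_ia_i(X_iu),\qquad Y[b]u=\sum_j(Y_ju)b_j,
\]
and define $X'[a]$ and $Y'[b]$ in the same way.

\begin{lemma}
\label{lem:exchange}
For every $u\in R^B$,
\[
X[a]Y[b]u+Y'[b]X'[a]u=\sum_ia_iub_i .
\]
If the system has rank at most $t$, each one-sided map can be applied with $t$ multiplications.
\end{lemma}
\begin{proof}
By associativity, the left side is $\sum_{i,j}a_i\bigl((X_iY_j+Y'_jX'_i)u\bigr)b_j$. Now use \eqref{eq:exchange}. If $X_i=P\Delta_iQ$, then $X[a]u=P(\sum_ia_i\Delta_i)Qu$, and only the diagonal factor needs multiplications. The other three maps are treated alike.
\end{proof}

The essential fact is that the ratio of rank to size need not grow with the order.

\begin{lemma}[Systems of Small Rank]
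\label{lem:rank}
Let $r\ge1$.
\begin{enumerate}
\item[(i)] There is an exchange system over $\bbZ$ of order $r$, size $B=2^r$, widths $(B,B)$, and rank at most $2B$.
\item[(ii)] For every $d\ge1$, there is an exchange system over $\bbQ$ of order $r$, size $B=\binom{r+d}{r}$, and rank at most $(1+\frac r{d+1})B$.
\end{enumerate}
\end{lemma}

\subsection{Backward Invariants over Arbitrary Rings}
\label{sec:invariants}

We now combine exchange systems with a backward pass. As in \citet{goodman98} and \citet{gildea}, backward variables are maps.

\begin{definition}[Backward Variable]
The \emph{backward variable} assigns an additive map $\beta(t)\colon R\to R$ to each $t\in V\cup E$. It is the identity on sinks, and otherwise
\[
\beta(v)=\sum_{e\in E^+(v)}\beta(e),\qquad \beta(e)=\beta(\head(e))\circ\Phi_e .
\]
An \emph{expansion} of $\beta(t)$ of \emph{length} $r$ is a list of $r$ pairs with $\beta(t)(u)=\sum_ia_iub_i$.
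\end{definition}

The recursion yields an expansion with one pair for each path from $t$ to a sink.

\begin{definition}[Antichain Cutset]
An \emph{antichain cutset} is a subset of $V\cup E$ that meets every complete path in exactly one element.
\end{definition}

Equivalently, it is an antichain of the reachability order on $V\cup E$ that meets every maximal chain. The sets $\src(G)$ and $\snk(G)$ are examples. We can now state the main theorem.

\begin{theorem}[Backward Invariants without Commutativity]
\label{thm:main}
Let $G$ be any computation graph.
\begin{enumerate}
\item[(i)] Over every semiring, for every direction $h$ and every antichain cutset $C$,
\[
\sum_{t\in C}\beta(t)(\dot\alpha_h(t))=D(h)=\sum_{v\in\src(G)}\beta(v)(h(v)).
\]
\item[(ii)] A $\bbZ$-program computes $D(h_1),\dots,D(h_m)$ with at most
\[
\min\bigl\{(4n+4\lceil\sqrt n\rceil)\,m,\ 8N\bigr\}+C_G
\]
multiplications.
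\item[(iii)] For every $\varepsilon>0$, a $\bbQ$-program computes them with at most
\[
(1+\varepsilon)\min\bigl\{(2n+2\lceil\sqrt n\rceil)\,m,\ 4N\bigr\}+C_{G,\varepsilon}
\]
multiplications.
\end{enumerate}
The overheads $C_G$ and $C_{G,\varepsilon}$ do not depend on $m$ or on the sets $T_j$. For fixed $\varepsilon$ they are at most $2^{2^{O(s)}}$.
\end{theorem}

If $R$ is commutative, then $\beta(t)(u)=u\cdot\beta(t)(1)$. Part (i) then gives Theorem 3 of \citet{azuma}, and the cost of $n$ multiplications per direction can be read off from it. In general, (i) alone gives no such bound. Parts (ii) and (iii) supply one, through the following procedure.

\begin{algo}[Batched Forward-backward Algorithm]
\label{alg:main}
\leavevmode
\begin{enumerate}
\item Compute $\alpha$ by a forward pass.
\item Compute expansions of $\beta(v)$ for the active sources by a backward pass. Concatenate them into one list $(a_i,b_i)_{i\le r}$, and take an exchange system of order $r$. Let $B$ be its size.
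\item Put the active sources in distinct cells $(p(v),q(v))$ of a $\lceil\sqrt n\rceil\times\lceil\sqrt n\rceil$ array. Let $a^{(p)}_i=a_i$ if the $i$-th pair belongs to a source in row $p$, and $a^{(p)}_i=0$ otherwise. Define $b^{(q)}$ from column $q$ in the same way.
\item Split the directions into batches of $B$, padding the last with zeros. For each batch, let $u_v\in R^B$ list its entries at $v$, and output
\begin{equation}
\begin{split}
&\sum_pX[a^{(p)}]\Bigl(\sum_{v:\,p(v)=p}Y[b^{(q(v))}]u_v\Bigr)\\
&\qquad+\sum_qY'[b^{(q)}]\Bigl(\sum_{v:\,q(v)=q}X'[a^{(p(v))}]u_v\Bigr).
\end{split}
\label{eq:batch}
\end{equation}
\end{enumerate}
\end{algo}

The theorem also covers cancellative semirings, that is, the original setting with commutativity dropped.

\begin{corollary}
\label{cor:cancel}
Over any cancellative semiring, the $m$ derivatives can be computed with $32N+4C_G$ multiplications and one subtraction per direction.
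\end{corollary}
\begin{proof}
Run the $\bbZ$-program on formal differences. Each of its multiplications becomes four semiring multiplications. The outputs are pairs with $o_j^+=D(h_j)+o_j^-$, and by cancellativity this equation determines $D(h_j)$.
\end{proof}

\subsection{Forward-backward Algorithms with Polynomial Overhead}
\label{sec:total}

Theorem~\ref{thm:main} has two drawbacks. Its overhead is huge, and it does not count additions, of which it may use more than the forward algorithm. In this subsection we remove both drawbacks for graphs whose backward variables have expansions of polynomial length. We need exchange systems of polynomial size whose widths are not much larger than that size.

\begin{lemma}[Systems of Small Width]
\label{lem:narrow}
For every integer $\kappa\ge1$ there is an integer $B_0$ with the following property. For every $k\ge1$, there is an exchange system over $\bbZ$ of order $2^{\kappa k}$ and size $B_0^k$ such that
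\[
w+w'\le(12\kappa)^kB_0^k .
\]
Its entries have absolute value at most $2^{\kappa k}$.
\end{lemma}

A one-sided map is a matrix over $R$, and the same matrix is applied to every batch. We may therefore use rectangular matrix multiplication. The next bound is essentially due to \citet{lotti}. We include a proof from Lemma~\ref{lem:rank} because we need it over all rings.

\begin{lemma}[Rectangular Products]
\label{lem:rect}
For every $\delta>0$ there is $c$ such that, over any ring, a $W\times W$ matrix can be multiplied by $M$ columns with $O(W^c+MW^{1+\delta})$ operations.
\end{lemma}

\begin{theorem}
\label{thm:total}
For every $\varepsilon>0$ there is $c$ with the following property. Given expansions of length at most $r$ for the backward variables of the active sources, a $\bbZ$-program computes $D(h_1),\dots,D(h_m)$ with
\[
O(nr^c+Nr^{\varepsilon})
\]
further operations. The implied constant depends only on $\varepsilon$.
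\end{theorem}

Suppose that all product nodes are binary. A path enters each of its product nodes through the left or the right operand, and so spells a word in two letters. A \emph{run} of the path is a maximal block of equal letters in this word.

\begin{corollary}
\label{cor:trellis}
Fix $\varepsilon>0$ and an integer $\tau\ge1$. Let $G$ have binary product nodes. Suppose that every path has at most $\tau$ runs, or that there are at most $s^\tau$ complete paths. Then the $m$ derivatives can be computed over every ring with $s^{O(1)}+O(Ns^\varepsilon)$ operations in all.
\end{corollary}

The first hypothesis holds with $\tau=2$ for the trellises of Example~\ref{ex:trellis}. The second holds for formulas, even with shared sources, and for graphs of in-degree two and depth $O(\log s)$.

\subsection{Limits of Forward-backward Algorithms}
\label{sec:limits}

We next examine how far Theorem~\ref{thm:main} could be improved. Its leading constant over $\bbQ$ cannot be lowered, even by programs that multiply entries of directions with each other.

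\begin{theorem}[Optimality of the Factor Two]
\label{thm:two}
Let $G$ compute $\sum_{v=1}^n\sum_{i=1}^rx_{vi}z_vy_{vi}$ from distinct sources, and let every $T_j$ be $\{z_1,\dots,z_n\}$. For every $m$, each $\bbQ$-program uses at least $2nm\cdot r/(r+2)$ multiplications.
\end{theorem}

Let $m$ tend to infinity, and then take the supremum over graphs with $n$ active sources. By Theorems~\ref{thm:main} and~\ref{thm:two}, the resulting number of multiplications per direction over $\bbQ$ lies between $2n$ and $2n+2\lceil\sqrt n\rceil$. In the commutative case it is $n$, because a generic matrix-vector product needs $mn$ multiplications \citep{winograd}.

\begin{theorem}[Subtraction and Overhead Are Necessary]
\label{thm:limits}
Consider Example~\ref{ex:nested} with $z_0$ as the only active source.
\begin{enumerate}
\item[(i)] Let $a_0=x$ be a source and $a_{l+1}=a_l^2$. Every $\bbN$-program uses at least $2dm$ multiplications. This remains true if the outputs are only required to contain the correct words, with arbitrary positive coefficients.
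\item[(ii)] Let the $a_l$ be distinct sources. Every $\bbQ$-program uses at least $d\log_2(m+1)$ multiplications.
\end{enumerate}
\end{theorem}

The graph in (i) has only two sources. On it, the forward algorithm is optimal up to $O(d)$ multiplications, for every $m$, both in the free semiring and in the semiring of finite languages. Hence no outside algorithm that uses only the semiring operations has a cost per direction independent of the graph. The free semiring is cancellative, so Corollary~\ref{cor:cancel} fails if no subtraction is allowed. Part (ii) with $m=d$ shows that the commutative bound $O(s+N)$ is false for general rings.

\section{Conclusion}
\label{sec:conclusion}

We have shown that backward invariants can be evaluated in every ring with a number of multiplications per direction that does not depend on the size of the graph. Either commutativity or subtraction suffices for this, and in general one of them is needed. Over $\bbQ$, giving up commutativity costs a factor that tends to exactly two as the number of sources grows. On trellises, formulas, and shallow graphs, a polynomial overhead brings the total cost per entry down to $O(s^\varepsilon)$.

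These are asymptotic results. The exponent $c$ in Theorem~\ref{thm:total} is very large, and we do not propose the algorithms for practical use. Two questions remain open here. One is the true size of the overhead in Theorem~\ref{thm:main}, which we have placed between $\Omega(s\log s)$ and $2^{2^{O(s)}}$. The other is whether every graph with boundedly many active sources admits $o(s)$ operations of all kinds per direction.

\appendix

\section{Proof of Lemma \ref{lem:rank}}

\begin{proof}
(i) Let
\[
Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
U=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad
J=\begin{pmatrix}0&0\\0&1\end{pmatrix},
\]
and take the Jordan--Wigner matrices $C_i=Z^{\otimes(i-1)}\otimes U\otimes I_2^{\otimes(r-i)}$. We have $UU^\top+U^\top U=I_2$, and $Z$ anticommutes with $U$ and with $U^\top$. Hence $C_iC_j^\top+C_j^\top C_i=\delta_{ij}I$. Set $X_i=X_i'=C_i$ and $Y_i=Y_i'=C_i^\top$.

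Let $J_i=I_2^{\otimes(i-1)}\otimes J\otimes I_2^{\otimes(r-i)}$ and $\Sigma=\sum_jC_j$. The diagonal matrix $J_i$ commutes with $C_j$ for $j\ne i$, and $JU-UJ=U$. Therefore
\[
C_i=J_i\Sigma-\Sigma J_i=
\begin{pmatrix}I&-\Sigma\end{pmatrix}
\begin{pmatrix}J_i&0\\0&J_i\end{pmatrix}
\begin{pmatrix}\Sigma\\I\end{pmatrix}.
\]
So $(C_i)$ has rank at most $2B$. By transposition, so does $(C_i^\top)$.

(ii) Let $\mathcal P_e$ be the space of rational polynomials of degree at most $e$ in commuting variables $t_1,\dots,t_r$. Take
\begin{align*}
Y_j&=t_j\colon\mathcal P_d\to\mathcal P_{d+1},&
X_i&=\partial_i\colon\mathcal P_{d+1}\to\mathcal P_d,\\
X'_i&=\partial_i\colon\mathcal P_d\to\mathcal P_{d-1},&
Y'_j&=-t_j\colon\mathcal P_{d-1}\to\mathcal P_d .
\end{align*}
The relation $\partial_it_j-t_j\partial_i=\delta_{ij}$ gives \eqref{eq:exchange}.

Evaluations at rational points span the dual of $\mathcal P_{e+1}$, so some $\dim\mathcal P_{e+1}$ points determine its elements. To multiply an element of $\mathcal P_e$ by $t_i$, evaluate it at these points, scale each value by the $i$-th coordinate of its point, and interpolate. Thus the family $t_i\colon\mathcal P_e\to\mathcal P_{e+1}$ has rank at most $\dim\mathcal P_{e+1}$. The family $\partial_i\colon\mathcal P_{e+1}\to\mathcal P_e$ is its adjoint for the nondegenerate form $\langle t^\mu,t^\nu\rangle=\mu!\,\delta_{\mu\nu}$, and so obeys the same bound. Finally,
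\[
\dim\mathcal P_{d+1}=\binom{r+d+1}{r}=\Bigl(1+\frac r{d+1}\Bigr)B.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\begin{proof}
(i) Give a complete path $(v_0,e_1,v_1,\dots,e_l,v_l)$ the value $\Phi_{e_l}\circ\dots\circ\Phi_{e_1}(h(v_0))$. The maps $\Phi_e$ are additive. Unfolding \eqref{eq:tangent} therefore writes $\dot\alpha_h(t)$ as a sum over the paths from a source to $t$, with one factor $\Phi_e$ for each arc strictly before $t$. Likewise, $\beta(t)$ is a sum over the paths from $t$ to a sink, with one factor for each arc at or after $t$.

It follows that $\beta(t)(\dot\alpha_h(t))$ is the total value of the complete paths through $t$. Summing over an antichain cutset counts each complete path once, so the sum is the same for all cutsets. The cutsets $\snk(G)$ and $\src(G)$ give the two stated expressions.

(ii) and (iii) In Algorithm~\ref{alg:main}, the only source lying in both row $p(v)$ and column $q(v)$ is $v$. Hence
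\[
\sum_ia_i^{(p(v))}u\,b_i^{(q(v))}=\beta(v)(u).
\]
Apply Lemma~\ref{lem:exchange} to each $u_v$ and add the results. By additivity of the one-sided maps, the sum is \eqref{eq:batch}. By (i), its entries are the derivatives for the batch.

Formula \eqref{eq:batch} applies at most $2n+2\lceil\sqrt n\rceil$ one-sided maps. With the system of Lemma~\ref{lem:rank}(i), each costs $2B$ multiplications. With that of Lemma~\ref{lem:rank}(ii) for $d=\lceil r/\varepsilon\rceil$, each costs at most $(1+\varepsilon)B$. There are at most $m/B+1$ batches. This gives the first term of each minimum, if the two passes and one batch are charged to the overhead.

For the second term, treat each active source $v$ separately, using only the directions with $v\in T_j$, and add the results for each direction. This is the case $n=1$, with four one-sided maps per batch. The numbers of directions sum to $N$, and one batch per source is charged to the overhead.

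There are at most $2^s$ complete paths. So $r\le2^s$, the two passes cost $2^{O(s)}$, and $B\le2^{2^{O(s)}}$ for fixed $\varepsilon$.
\end{proof}

\section{Proof of Lemma \ref{lem:narrow}}

\begin{proof}
Put $\nu=2^\kappa$. We first construct, for each integer $\theta$ with $|\theta|\le\kappa$, an integer exchange system of order $\nu$ whose widths and size satisfy
\begin{equation}
w\le2^{1+\theta}B,\qquad w'\le2^{1-\theta}B,
\label{eq:tilt}
\end{equation}
with $w'=0$ for $\theta=\kappa$ and $w=0$ for $\theta=-\kappa$.

For $\theta\ge0$, let $l=2^{\kappa-\theta}-1$. Use the four families in the proof of Lemma~\ref{lem:rank}(ii), but on the homogeneous integer polynomials of degrees $l-1$, $l$, and $l+1$ in $\nu$ variables. In the monomial bases their entries have absolute value at most $\nu$. Here $B=\binom{\nu+l-1}{l}$, and
\[
\frac wB=\frac{\nu+l}{l+1}\le2^{1+\theta},\qquad
\frac{w'}B=\frac l{\nu+l-1}\le2^{-\theta}.
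\]
For $\theta=\kappa$ we have $l=0$ and $w'=0$. Interchanging $i$ and $j$ in \eqref{eq:exchange} shows that replacing $(X,Y,Y',X')$ by $(Y',X',X,Y)$ gives a system with the two widths interchanged. This provides the negative values of $\theta$. By taking direct sums of copies of each system, we may assume that all have the same size $B_0$.

Say that an array of matrices $(A_{ij})$ has a \emph{first-kind factorization of width $t$} if $A_{ij}=P_iQ_j$ with inner dimension $t$. Say that it has a \emph{second-kind} one if $A_{ij}=Q_jP_i$. For factorizations of the same kind, widths add under sums, by concatenation, and multiply under Kronecker products.

Let $M^\theta_{ij}=X_iY_j$ and $\bar M^\theta_{ij}=Y'_jX'_i$ in the system with parameter $\theta$. Then $M^\theta_{ij}+\bar M^\theta_{ij}=\delta_{ij}I$. For $-\kappa<\theta\le\kappa$ we can therefore write
\[
A^\theta:=M^\theta-M^{\theta-1}=\bar M^{\theta-1}-\bar M^\theta .
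\]
By \eqref{eq:tilt}, the first expression gives a first-kind factorization of width at most $3\cdot2^\theta B_0$. The second gives a second-kind factorization of width at most $6\cdot2^{-\theta}B_0$. The sum telescopes to $\sum_\theta A^\theta_{ij}=M^\kappa_{ij}-M^{-\kappa}_{ij}=\delta_{ij}I$.

For $\mathbf i,\mathbf j\in\{1,\dots,\nu\}^k$, it follows that
\[
\delta_{\mathbf i\mathbf j}I_{B_0^k}
=\sum_{\theta_1,\dots,\theta_k}A^{\theta_1}_{i_1j_1}\otimes\dots\otimes A^{\theta_k}_{i_kj_k}.
\]
In a term with $\theta_1+\dots+\theta_k\le0$, use the first kind in every factor. In each remaining term, use the second kind in every factor. In both cases the width is at most $(6B_0)^k$. Concatenating the $(2\kappa)^k$ terms according to their kind gives an exchange system with $w+w'\le(12\kappa B_0)^k$. Each entry is a product of $k$ integers of absolute value at most $\nu$.
\end{proof}

\section{Proof of Lemma \ref{lem:rect}}

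\begin{proof}
Choose an integer $q$ with $q^\delta\ge4$, and put $B=2^{q^2}$. Write a $q\times q$ matrix as $A=\sum_ia_ie_i$, where the $e_i$ are the $q^2$ matrix units. Take the matrices $C_i$ of order $q^2$ from the proof of Lemma~\ref{lem:rank}(i), and set
\[
F=\sum_ia_i(I_q\otimes C_i),\qquad H=\sum_je_j\otimes C_j^\top .
\]
Then $FH+HF=A\otimes I_B$. The matrix $H$ has integer entries, and applying $F$ takes $2qB$ multiplications. So $A$ can be multiplied by $B$ columns with $4qB$ products. Each product has an integer combination of the $a_i$ on the left, and an integer combination of entries of the columns on the right.

Such a bilinear identity remains valid for blocks. Let $T_k$ be the number of operations used to multiply a $q^k\times q^k$ matrix by $B^k$ columns recursively. Since $q\le B$,
\[
T_k\le4qB\,T_{k-1}+O\bigl((qB)^{k-1}\bigr),
\]
and hence $T_k=O((4qB)^k)$. Take $k=\lceil\log_qW\rceil$, pad the matrix with zeros, and process the columns in groups of $B^k$. The cost is
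\[
O\bigl(M(4q)^k+(4qB)^k\bigr)=O(MW^{1+\delta}+W^c),
\]
where $c=\log_q(4qB)$.
\end{proof}

\section{Proof of Theorem \ref{thm:total}}

\begin{proof}
We may assume $r\ge2$. Choose $\kappa$ with $12\kappa\le2^{\kappa\varepsilon/2}$, and take $B_0$ from Lemma~\ref{lem:narrow}. Then choose $\delta>0$ with $(12\kappa B_0)^\delta\le2^{\kappa\varepsilon/2}$. These constants depend only on $\varepsilon$. Put
\[
k=\lceil(\log_2r)/\kappa\rceil,\qquad B=B_0^k,\qquad W=(12\kappa B_0)^k .
\]
Then $W=r^{O(1)}$ and
\begin{equation}
W^{1+\delta}/B=(12\kappa)^kW^\delta\le2^{\kappa k\varepsilon}=O(r^\varepsilon).
\label{eq:ratio}
\end{equation}

Fix an active source $v$, and let $m_v$ be the number of sets $T_j$ containing it. Pad its expansion with zero pairs to length $2^{\kappa k}$, and use the system of Lemma~\ref{lem:narrow}. Each of the four one-sided maps is given by a matrix over $R$ with at most $W$ rows and columns. Its entries are combinations of the $a_i$, or of the $b_i$, with integer coefficients of size $O(r)$. They can all be formed with $r^{O(1)}$ operations.

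Split the $m_v$ entries into $\lceil m_v/B\rceil$ batches. Evaluate the identity of Lemma~\ref{lem:exchange} on all batches together, by four uses of Lemma~\ref{lem:rect}. For the two maps that multiply from the right, use that lemma in the opposite ring. By \eqref{eq:ratio}, the cost is
\[
r^{O(1)}+O\bigl((m_v/B)W^{1+\delta}\bigr)=r^{O(1)}+O(m_vr^\varepsilon).
\]
Sum this over the active sources. By Theorem~\ref{thm:main}(i), at most $N$ more additions give the derivatives.
\end{proof}

\section{Proof of Corollary \ref{cor:trellis}}

\begin{proof}
It suffices to compute expansions of length at most $(s+1)^\tau$ with polynomially many operations, and to apply Theorem~\ref{thm:total} with $\varepsilon/\tau$. Under the second hypothesis, take one pair for each complete path.

Under the first hypothesis, classify the complete paths from a source by the sequence of arcs at which their runs begin. There are at most $(s+1)^\tau$ classes. Cut each path of a class at the tails of these arcs. The initial segment enters only sum nodes. Each later segment starts with its prescribed arc, and enters product nodes only on the same side as that arc.

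Subject to these conditions and to their endpoints, the segments can be chosen independently. For one segment, the sum of the composites of the $\Phi_e$ over all choices is multiplication on one side by a single element. That element is computed by one pass over the permitted arcs. A composite of one-sided multiplications has the form $u\mapsto aub$, so each class contributes one pair.
\end{proof}

\section{Proof of Theorem \ref{thm:two}}

\begin{proof}
The outputs are $o_j=\sum_{v,i}x_{vi}h_{vj}y_{vi}$, where $h_{vj}$ stands for $h_j(z_v)$. Let the multiplications be $w_g=P_gQ_g$ for $1\le g\le L$. Linear combinations are free, so we may assume that $P_g$ and $Q_g$ have no constant terms. They are then linear combinations of indeterminates and earlier products. Moreover, $o=Aw$ for a rational $m\times L$ matrix $A$.

Let $\mathcal E$ be the rational vector space with one coordinate for each indeterminate. Let $\mathcal E_x,\mathcal E_y,\mathcal E_h$ be its coordinate subspaces for the letters $x$, $y$, and $h$. Regard a homogeneous noncommutative polynomial of degree $k$ as a $k$-linear form on $\mathcal E$. Let $p,q\colon\mathcal E\to\bbQ^L$ collect the linear parts of the $P_g$ and of the $Q_g$, and write $*$ for the entrywise product.

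The quadratic part of $w$ is $p(e_1)*q(e_2)$. The quadratic parts of $(P_g)$ and $(Q_g)$ are its images under constant matrices $\Gamma$ and $\Gamma'$. Put
\[
U(e)=A\diag(p(e))\,\Gamma',\qquad U'(e)=A\diag(q(e))\,\Gamma .
\]
The parts of $o=Aw$ of degrees two and three are
\begin{align}
0&=A\bigl(p(e_1)*q(e_2)\bigr),\label{eq:deg2}\\
o(e_1,e_2,e_3)&=U(e_1)\bigl(p(e_2)*q(e_3)\bigr)+U'(e_3)\bigl(p(e_1)*q(e_2)\bigr).\label{eq:deg3}
\end{align}

Let $S$ index the nonzero columns of $A$. Let $S'$ consist of the indices outside $S$ at which some $U(x)$ with $x\in\mathcal E_x$, or some $U'(y)$ with $y\in\mathcal E_y$, has a nonzero column. Define
\[
H_p=\{h\in\mathcal E_h: p(h)|_S=0\},\qquad
H'_p=\{h\in H_p: p(h)|_{S'}=0\},
\]
and define $H_q$ and $H'_q$ in the same way. Codimensions are taken in $\mathcal E_h$, which has dimension $nm$.

\paragraph{1)}
A generic combination of the rows of $A$ has no zero entry on $S$. It defines a nondegenerate diagonal bilinear form on $\bbQ^S$. By \eqref{eq:deg2}, the spaces $p(\mathcal E_h)|_S$ and $q(\mathcal E_h)|_S$ are orthogonal for this form. Hence $\codim H_p+\codim H_q\le|S|$.

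\paragraph{2)}
Let $h\in H_p$ and $h'\in H_q$. Then $U(h)=0$ and $U'(h')=0$. No word of an output contains two letters $h_{vj}$, so $o(x,h,h')=o(h,h',y)=0$ for $x\in\mathcal E_x$ and $y\in\mathcal E_y$. By \eqref{eq:deg3}, all the matrices $U(x)$ and $U'(y)$ annihilate $p(h)*q(h')$. This vector vanishes on $S$. A generic combination of the rows of these matrices is supported on $S\cup S'$ and has no zero entry on $S'$. As in 1), we obtain
\[
\dim p(H_p)|_{S'}+\dim q(H_q)|_{S'}\le|S'| .
\]
Adding the two inequalities gives
\begin{equation}
\codim H'_p+\codim H'_q\le|S|+|S'|\le L.
\label{eq:codim}
\end{equation}

\paragraph{3)}
Let $h\in H'_p$. Since $p(h)$ vanishes on $S\cup S'$, equation \eqref{eq:deg3} gives $o(x,h,y)=U'(y)(p(x)*q(h))$. So the linear map
\[
\mathcal E_x\otimes H'_p\to\mathcal E_y^*\otimes\bbQ^m,\qquad x\otimes h\mapsto o(x,h,\cdot),
\]
factors through $\bbQ^L$. Let $\pi_v(h)=(h_{vj})_{j\le m}$. The image of this map is $\bigoplus_{v,i}y_{vi}\otimes\pi_v(H'_p)$, whose dimension is at least $r\dim H'_p$. Hence $\dim H'_p\le L/r$.

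For $h\in H'_q$ we have instead $o(x,h,y)=U(x)(p(h)*q(y))$. The same argument with $x$ and $y$ interchanged gives $\dim H'_q\le L/r$. Now \eqref{eq:codim} yields $2nm-2L/r\le L$, which is the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:limits}}

\begin{proof}
Write $h_j$ for the entry of the $j$-th direction at $z_0$.

(i) The $j$-th derivative is $\sum_{i=0}^{2^d-1}x^ih_jx^i$. Delete all zero values and zero coefficients from the program. Nothing cancels over $\bbN$, so each word of a value on which output $j$ depends occurs inside some word $x^ih_jx^i$. Such a value therefore involves no $h_k$ with $k\ne j$. If it is a product, at most one of its two factors involves $h_j$.

Consider the multiplications on which output $j$ depends and whose values involve $h_j$. These sets are disjoint for different $j$. Suppose that $L_1$ of these multiplications have $h_j$ in the right factor, and $L_2$ have it in the left factor.

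By distributivity, output $j$ is a sum of terms $ah_jb$, one for each path in the program from $h_j$ to that output. If scalars are absorbed into $b$, then $a$ is determined by the set of multiplications of the first type on the path. Grouping by this set leaves at most $2^{L_1}$ terms. So the matrix of coefficients of the words $uh_ju'$, with rows $u$ and columns $u'$, has rank at most $2^{L_1}$. This matrix is diagonal with $2^d$ positive entries, and hence $L_1\ge d$. Symmetrically, $L_2\ge d$. Summing over $j$ gives $2dm$.

(ii) Take commuting indeterminates $x_l,y_l,\eta_j$, and substitute
\[
a_l=\begin{pmatrix}x_l&0\\0&y_l\end{pmatrix},\qquad
h_j=\begin{pmatrix}0&\eta_j\\0&0\end{pmatrix},\qquad z_0=0 .
\]
Every value becomes upper triangular, with first diagonal entry in $\bbQ[x]$ and second diagonal entry in $\bbQ[y]$. The upper right entry of output $j$ is $f\eta_j$, where $f=\prod_l(1+x_ly_l)$.

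Let $\omega_1,\dots,\omega_L$ be the upper right entries of the $L$ products. For a product $PQ$, this entry is $P_{11}Q_{12}+P_{12}Q_{22}$. Here $P_{12}$ and $Q_{12}$ are rational combinations of the $\eta_j$ and of earlier $\omega_g$. Therefore
\[
\omega=\Gamma\omega+\Gamma_0\eta,\qquad A\omega+A_0\eta=f\eta,
\]
where $\Gamma$ is strictly lower triangular and $A,A_0$ are rational. It follows that $A_0+A(I-\Gamma)^{-1}\Gamma_0=fI_m$, and so
\[
\det\begin{pmatrix}I-\Gamma&-\Gamma_0\\A&A_0\end{pmatrix}=f^m .
\]
Each of the first $L$ rows is the sum of a row over $\bbQ[x]$ and a row over $\bbQ[y]$, and the former is a single polynomial times a rational row. By multilinearity, $f^m$ is a sum of at most $2^L$ products of a polynomial in $x$ and a polynomial in $y$. Its coefficient matrix, with rows and columns indexed by monomials in $x$ and in $y$, is diagonal with $(m+1)^d$ nonzero entries. Hence $2^L\ge(m+1)^d$.
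\end{proof}

\end{document}
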